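\documentclass[10pt]{article}
\usepackage[a4paper,left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Om}{\Omega}
\newcommand{\bOm}{\bar{\Omega}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}

\title{A short proof of the deterministic scaling limit\\
of Stochastic Gradient Descent in two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Veiga, Stephan, Loureiro, Krzakala and Zdeborov\'a showed that the overlaps of a
two-layer network of width $p$, trained by one-pass stochastic gradient descent
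(SGD), follow the Saad \& Solla equations up to an error of order
$\log(p)\sqrt{h}$, where $h$ is the time step. We give a short, self-contained
proof of their theorem. It consists of a one-step estimate for a soft maximum of
the error, taken at a temperature proportional to the average squared norm of
the neurons. It requires no a priori bound on the weights, no maximal inequality
and no general limit theorem. It also gives the better rate
$\sqrt{h\log p}+h\log p$, whose first term cannot be improved.
\end{abstract}

\section{Introduction}

When a two-layer network learns from Gaussian inputs labelled by a teacher
network, its risk depends on the weights only through their inner products, or
overlaps. Saad \& Solla \cite{saad} derived ordinary differential equations
(ODEs) for these overlaps under one-pass SGD, and Goldt et al.\ \cite{goldt}
gave a convergence proof at fixed width. Veiga et al.\ \cite{veiga} then let the
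width and the learning rate vary with the input dimension, and obtained a phase
diagram of learning regimes. That diagram rests on their Theorem~3.1, a
non-asymptotic comparison of SGD with the ODEs in which the width $p$ enters
only through a logarithm.

The difficulty of the theorem lies in this dependence on $p$. There are about
$p^2$ overlaps to control at once, and their fluctuations grow with the norms of
the neurons, which are random and unbounded. The known proof first bounds the
largest norm along the trajectory, then the largest increment, and finally
invokes a general limit theorem. We show that all three stages can be dropped if
the error is measured by a suitable potential. Our \textbf{main contributions}
are the following.
\begin{description}
\item[C1] We prove the theorem of \cite{veiga} from one elementary lemma on the
function $\log\sum\exp$. The proof covers all widths, dimensions and time steps,
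as well as unbounded Lipschitz activations. It is given in full in
Appendix~\ref{app:proof}.
\item[C2] At no extra cost, the factor $\log p$ becomes $\sqrt{\log p}$ whenever
the bound is small. A linear network shows that this factor is optimal, and that
the fourth moment of the label noise, used implicitly in \cite{veiga}, must be
finite for the theorem to hold.
\end{description}

\paragraph{Relation to previous work --}
The closest work is \cite{veiga}, whose proof relies on a scaling-limit theorem
of Wang and coauthors (see \cite{wang}). We keep three ingredients of
\cite{veiga}: the splitting of an increment into drift, noise and remainder, the
estimate of the remainder, and the observation that the prediction error is
controlled by the average squared norm of the neurons. We know of no other proof
that allows a growing width. The result is quoted in \cite{arnaboldi} under
additional boundedness assumptions. The limit theorems of
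\cite{benarous,collins} concern a fixed number of statistics or of learned
directions, and the extensive-width analysis of \cite{zhou} takes concentration
as an assumption.

Our tools come from other fields. Chen et al.\ \cite{chen} analyse contractive
stochastic approximation in the sup norm by a one-step inequality for a smoothed
norm. The same smoothing underlies Nemirovski's inequality
\cite{duembgen,juditsky}. The soft maximum with a varying temperature is the
standard potential for exponential weights in online learning
\cite{cesa,derooij}, and the passage from such pathwise bounds to martingale
bounds is developed in \cite{rakhlin}. Part (iii) of Lemma~\ref{lem:soft} is a
form of the usual bound on a sub-Gaussian moment generating function
\cite[Section~2.5]{vershynin}. What we add is the use of that bound under the
Gibbs measure on the matrix entries, and a choice of temperature for which the
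recursion closes by itself.

\section{Setting}\label{sec:setting}

We work in the model of \cite{veiga}. The student has $p\ge2$ hidden units with
weights $w_1,\dots,w_p\in\R^d$. The teacher has $k\le p$ hidden units, whose
fixed weights we list as $w_{p+1},\dots,w_N$, where $N=p+k$. At step $\nu\ge0$
we draw an input $x^\nu\sim\mathcal N(0,I_d)$ and a copy $\zeta^\nu$ of a noise
variable $\zeta$ with mean $0$ and variance $1$. All these draws are
independent. For an activation $\sigma$ and a noise level $\Delta\ge0$, the
\emph{local fields} and the \emph{prediction error} are
\begin{equation}\label{eq:fields}
\lambda_i^\nu=\frac{w_i^\nu\cdot x^\nu}{\sqrt d},\qquad
\Er^\nu=\frac1k\sum_{i>p}\sigma(\lambda_i^\nu)
-\frac1p\sum_{i\le p}\sigma(\lambda_i^\nu)+\sqrt\Delta\,\zeta^\nu .
\end{equation}
When $\sigma$ is $L$-Lipschitz, $\sigma'$ denotes a fixed Borel version of its
derivative with $|\sigma'|\le L$.

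\paragraph{One-pass gradient descent --}
Put $g_i^\nu=\sigma'(\lambda_i^\nu)\Er^\nu$ for $i\le p$, and $g_i^\nu=0$ for
$i>p$. SGD on the square loss with learning rate $\gamma$ reads
\[
w_i^{\nu+1}=w_i^\nu+\frac{\gamma}{p\sqrt d}\,g_i^\nu x^\nu .
\]
The \emph{overlap matrix} has entries $\Om^\nu_{ij}=w_i^\nu\cdot w_j^\nu/d$. Let
$a=\gamma/(pd)$, and fix a time step $h>0$ (called $\delta t$ in \cite{veiga}).
Expanding the inner products gives
\begin{equation}\label{eq:update}
\Om^{\nu+1}-\Om^\nu=h\Psi^\nu+\Gamma^\nu,
\end{equation}
where, omitting the index $\nu$ and writing $|x|$ for the Euclidean norm,
\begin{equation}\label{eq:psi}
\Psi_{ij}=\frac ah\,(g_i\lambda_j+g_j\lambda_i)+\frac{a^2d}{h}\,g_ig_j,
\qquad
\Gamma_{ij}=a^2\,(|x|^2-d)\,g_ig_j .
\end{equation}
Let $\E_\nu$ be the expectation given the samples drawn before step $\nu$. Given
these samples, $\lambda^\nu\sim\mathcal N(0,\Om^\nu)$. Hence
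$\E_\nu\Psi^\nu=\psi(\Om^\nu)$ for a deterministic function $\psi$, and the
Saad \& Solla equations are
\begin{equation}\label{eq:ode}
\bOm'(t)=\psi(\bOm(t)),\qquad \bOm(0)=\Om^0 .
\end{equation}
As in \cite{veiga}, matrices are measured in the norm
$\nrm{D}=\max_{i,j}|D_{ij}|$, and $\psi$ is regarded as a map on all of
$\R^{N\times N}$. Any Lipschitz extension from the positive semidefinite
matrices will do.

\paragraph{Size of the data --}
We take the initial weights to be deterministic, and fix a constant $A$ such
that
\begin{equation}\label{eq:A}
\nrm{\Om^0}\le A,\qquad \Delta^2\,\E\zeta^4\le A .
\end{equation}
These bounds are not displayed in the statement of \cite[Theorem~3.1]{veiga}.
Its proof absorbs them into the constants when it estimates the moments of
$\Om^\nu_{jj}$ and the fourth moment of $\Er^\nu$, and
Section~\ref{sec:linear} shows that the theorem is false without them. Likewise
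$p\ge2$ is implicit there, since the bound vanishes at $p=1$. Our proof covers
$p=1$ if $\log p$ is read as $\log 2$.

\section{Main results}\label{sec:main}

\begin{theorem}[Deterministic scaling limit]\label{th:main}
In the setting above, suppose that
\begin{enumerate}
\item $h\ge c\,\max\bigl(\frac{\gamma}{pd},\frac{\gamma^2}{p^2d}\bigr)
=c\,\max(a,a^2d)$ for some $c>0$;
\item $\sigma$ is $L$-Lipschitz;
\item $\psi$ is $L'$-Lipschitz.
\end{enumerate}
There is a constant $C=C(c,L,L',A)$ such that, for all $\tau\ge0$ and
$0\le\nu\le\lfloor\tau/h\rfloor$,
\begin{equation}\label{eq:sharp}
\E\,\nrm{\Om^\nu-\bOm(\nu h)}\le\tfrac12\,e^{C\tau}\,\eta,
\qquad\text{where}\quad \eta=\sqrt{h\log p}+h\log p .
\end{equation}
In particular,
\begin{equation}\label{eq:original}
\E\,\nrm{\Om^\nu-\bOm(\nu h)}\le e^{(C+1)\tau}\log(p)\sqrt h .
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is Theorem~3.1 of \cite{veiga}. To prove
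\eqref{eq:sharp}, we write $D^\nu=\Om^\nu-\bOm(\nu h)$ and follow the potential
\[
V^\nu=T^\nu\log\sum_{i,j}2\cosh\bigl(D^\nu_{ij}/T^\nu\bigr)\;\ge\;\nrm{D^\nu}.
\]
The temperature $T^\nu$ is proportional to
\begin{equation}\label{eq:s}
s^\nu=1+\frac1p\sum_{i\le p}\Om^\nu_{ii}+\frac1k\sum_{i>p}\Om^\nu_{ii},
\end{equation}
and is normalized so that $V^0=\eta/2$. The whole proof consists in checking
that
\begin{equation}\label{eq:onestep}
\E_\nu V^{\nu+1}\le(1+Kh)\,V^\nu+Kh\,\eta\,m,\qquad m=e^{(L'+1)\tau},
\end{equation}
for a constant $K=K(c,L,L',A)$.

Two features of $V$ make this possible. First, the effect of the noise on $V$ is
bounded by an \emph{average} over the entries, with weights that are known
before the sample is drawn. We can therefore take expectations one entry at a
time, and the largest local field never appears. Second, an entry has
conditional variance at most of order $h^2s\,(1+\nrm{\Om})$, and its cost in $V$
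is this quantity divided by the temperature. The factor $s$ cancels. What is
left is linear in $\nrm{\Om}\le V+\nrm{\bOm}$, so it is controlled by $V$ and
the ODE.

\paragraph{Comparison with the earlier proof --}
The argument of \cite{veiga} bounds $\E s^\nu$ along the trajectory, then the
moments of $\Om^\nu_{jj}$ up to order $\log p$, then $\max_j\Om^\nu_{jj}$ and
$\max_j|\lambda_j^\nu|$, and passes the result to an imported limit theorem.
None of these steps is needed here. The last one also requires care in the sup
norm, where martingale variances do not add: if $n$ coordinates make independent
steps $\pm h$, with $1\le\log n\le1/h$, the increments have norm $h$, but after
$1/h$ steps the norm is of order $\sqrt{h\log n}$. The usual remedy is
Nemirovski's inequality. Combining it directly with a Gaussian maximal
inequality and Gronwall's lemma puts $h\log^2p$ in the exponent, so that route
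needs either a restriction on $p$ or a separate a priori bound. Inequality
\eqref{eq:onestep} needs neither.

\paragraph{Rates in the phase diagram --}
Let $p\propto d^\kappa$ and $\gamma\propto d^{-\delta}$. The time step chosen in
\cite{veiga} is $h=d^{-1-(\kappa+\delta)}$ for $\kappa+\delta\ge0$ (perfect
learning and plateau), and $h=d^{-1-2(\kappa+\delta)}$ for
$-1/2<\kappa+\delta<0$ (bad learning). Under the hypotheses of
Theorem~\ref{th:main}, the error on a fixed time interval is
$O(\sqrt{h\log d})$ in all three regimes.

\section{Discussion and special cases}

Nothing in this section is used in the proof of Theorem~\ref{th:main}.

\subsection{Linear activation}\label{sec:linear}

Take $\sigma(x)=x$, $k=1$, $\gamma=p$ and $h=1/d$. Then $\psi$ is affine, and
the three assumptions of Theorem~\ref{th:main} hold with $c=L=1$ and $L'=8$. The
following is proved in Appendix~\ref{app:linear}.

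\begin{proposition}\label{prop:linear}
In this model, let $\Delta=1$, and let the teacher vector be the mean of the
initial student vectors.
\begin{enumerate}
\item[(a)] Let $p=d$, let $\zeta$ be Gaussian, and let the vectors
$w_j^0/\sqrt d$, $j\le p$, be the standard basis of $\R^d$. Then
$\E\nrm{D^d}\ge c_0\sqrt{h\log p}$ for an absolute constant $c_0>0$ and all
large $d$.
\item[(b)] Let $p=2$, let the initial weights be zero, and assume only that
$\zeta$ has mean $0$ and variance $1$. If
$\max_{\nu\le d}\E\nrm{D^\nu}=O(\sqrt h)$ as $d\to\infty$, then
$\E\zeta^4<\infty$.
\end{enumerate}
\end{proposition}

By (a), the term $\sqrt{h\log p}$ in \eqref{eq:sharp} is optimal. By (b), even
the weaker bound \eqref{eq:original} fails for every noise law with infinite
fourth moment. Finally, multiplying the initial weights, the teacher and
$\sqrt\Delta$ by $M$ multiplies $D^\nu$ by $M^2$ and leaves $c,L,L'$ unchanged.
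So the constant must depend on $A$.

\subsection{Random initialization}

Initial weights that are independent of the samples can be handled by
conditioning on them. If they are unbounded, as for Gaussian initialization, use
the temperature $T^\nu=\eta s^\nu/\ell$ in Appendix~\ref{app:proof}, and
multiply $m$ by $1+\nrm{\Om^0}$. The same proof then gives \eqref{eq:onestep}
with $K$ independent of $\Om^0$, while $V^0=\eta s^0$. Hence \eqref{eq:sharp}
holds with an additional factor $O(1+\E\nrm{\Om^0})$.

\section{Conclusion}

The comparison of SGD with the Saad \& Solla equations reduces to a one-step
inequality for a soft maximum of the error. Since the temperature follows the
average squared norm of the neurons, the same inequality controls both the size
of the weights and their distance from the ODE. This shortens the proof and
gives the correct dependence on the width. The Lipschitz assumption on $\psi$
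and the exponential dependence on the time horizon are the same as in
\cite{veiga}.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proof of the scaling limit}\label{app:proof}

We write $u\lesssim v$ if $u\le Kv$ for a constant $K$ that depends only on
$c,L,L',A$.

\subsection{Preliminaries: the soft maximum}

For $D\in\R^{N\times N}$, let $(D_\alpha)$ be the list of the $2N^2$ signed
entries $\pm D_{ij}$. Put $\ell=\log(2N^2)$, so that $\ell\le5\log p$. For
$T>0$, define
\[
\Phi(D,T)=T\log\sum_\alpha e^{D_\alpha/T},\qquad
\pi_\alpha=\frac{e^{D_\alpha/T}}{\sum_\beta e^{D_\beta/T}} .
\]

\begin{lemma}\label{lem:soft}
For all matrices $D,D',Y$ and all $T,T',B>0$:
\begin{enumerate}
\item[(i)] $\Phi(D,T)\ge\max(\nrm D,\ell T)$, with equality if $D=0$;
\item[(ii)] $\Phi(D',T')\le\Phi(D,T)+\nrm{D'-D}+\ell\,|T'-T|$;
\item[(iii)] $\displaystyle\Phi(D+Y,T)\le\Phi(D,T)
+\sum_\alpha\pi_\alpha\Bigl(Y_\alpha+\frac{2B^2}{T}\,e^{Y_\alpha^2/B^2}\Bigr)$.
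\end{enumerate}
\end{lemma}

\begin{proof}
For (i), keep only the largest term of the sum, or use $e^u+e^{-u}\ge2$. For
(ii), note that $\partial\Phi/\partial D_\alpha=\pi_\alpha$ is a probability
vector, and that
$\partial\Phi/\partial T=-\sum_\alpha\pi_\alpha\log\pi_\alpha\in[0,\ell]$.

For (iii), divide $D,Y,B$ by $T$ to reduce to $T=1$. Write
$\langle\cdot\rangle$ for the average under $\pi$, and let
$W=\langle e^{Y^2/B^2}\rangle\ge1$. The claim is that
$\log\langle e^Y\rangle\le\langle Y\rangle+2B^2W$. If $B\le1$, it follows from
$\log u\le u-1$ and
\[
e^y-1-y\le\sum_{n\ge2}\frac{|y|^n}{n!}\le B^2e^{|y|/B}\le2B^2e^{y^2/B^2}.
\]
If $B>1$, then $|y|\le B^2+y^2/B^2\le B^2e^{y^2/B^2}$. Hence
$\log\langle e^Y\rangle\le B^2+\log W\le B^2W$ and $-\langle Y\rangle\le B^2W$,
and we add these two inequalities.
\end{proof}

With $s^\nu$ as in \eqref{eq:s}, set
\[
T^\nu=\frac{\eta\,s^\nu}{2\ell\,s^0},\qquad V^\nu=\Phi(D^\nu,T^\nu).
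\]
Then $V^0=\eta/2$ by (i), and $s^0\le1+2A$.

\subsection{Estimates for one sample}

Fix a step $\nu$ and drop it from the superscripts. Let $\mu_i=1/p$ for $i\le p$
and $\mu_i=1/k$ for $i>p$, so that $\sum_i\mu_i=2$ and
$s=1+\sum_i\mu_i\Om_{ii}$. Put
\[
R=s+\nrm\Om,\qquad X=s+\Er^2,\qquad \theta=\min(1,\eta).
\]
The quantities $s,R,D,T,\pi$ are determined by the past.

The value $\sigma(0)$ cancels in \eqref{eq:fields}, so
$|\Er|\le L\sum_i\mu_i|\lambda_i|+\sqrt\Delta\,|\zeta|$. Let $\E_x$ denote
integration over the new input alone. Since
$\lambda_i\sim\mathcal N(0,\Om_{ii})$ and
$\sum_i\mu_i\sqrt{\Om_{ii}}\le\sqrt{2s}$, Minkowski's inequality gives
$(\E_x\Er^8)^{1/8}\lesssim\sqrt s+\sqrt\Delta\,|\zeta|$. Thus
$(\E_xX^4)^{1/2}\lesssim s^2(1+\Delta^2\zeta^4)$. Applying Cauchy--Schwarz in
$x$ and then averaging over $\zeta$, we get
\begin{equation}\label{eq:X}
\E_\nu[X^2\varphi]\lesssim s^2\,(\E_\nu\varphi^2)^{1/2}
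\qquad\text{for every function $\varphi\ge0$ of $x$ and the past.}
\end{equation}
In particular, $\E_\nu X^2\lesssim s^2$.

\paragraph{The remainder --}
By Assumption~1, the number $a^2\sqrt d=a\,(a^2d)^{1/2}$ is at most
$(h/c)^{3/2}$. It is also at most $a^2d\le h/c$, so $a^2\sqrt d\lesssim h\theta$.
Since $|x|^2$ has mean $d$ and variance $2d$,
\begin{equation}\label{eq:Gamma}
\E_\nu\nrm\Gamma\le L^2a^2\sqrt{2d}\,(\E_\nu X^2)^{1/2}\lesssim h\theta s .
\end{equation}

\paragraph{The temperature --}
By \eqref{eq:psi} and Assumptions~1 and~2,
\begin{equation}\label{eq:envelope}
|\Psi_{ij}|\lesssim|\Er|\,(|\lambda_i|+|\lambda_j|)+\Er^2 .
\end{equation}
So $\E_\nu|\Psi_{ii}|\lesssim\E_\nu[\lambda_i^2+\Er^2]\lesssim\Om_{ii}+s$.
Summing with the weights $\mu_i$ and using \eqref{eq:update} and
\eqref{eq:Gamma} gives $\E_\nu|s^{\nu+1}-s|\lesssim hs$. By
Lemma~\ref{lem:soft}(i),
\begin{equation}\label{eq:temp}
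\ell\,\E_\nu|T^{\nu+1}-T|\lesssim h\,\ell\,T\le hV .
\end{equation}

\paragraph{The noise --}
Let $Y=h(\Psi-\psi(\Om))$, so that $\E_\nu Y=0$, and let
$Z_{ij}=\max(1,|\lambda_i|/\sqrt R,|\lambda_j|/\sqrt R)$. Each
$\lambda_i/\sqrt R$ is a centred Gaussian of variance at most $1$, so
\begin{equation}\label{eq:Z}
\E_\nu\,e^{2Z_{ij}^2/9}\le e^{2/9}+2\,(1-4/9)^{-1/2}<4 .
\end{equation}
Since $|\Er|\sqrt s\le X$ and $s\le R$, inequality \eqref{eq:envelope} gives
$|\Psi_{ij}|\lesssim\sqrt{R/s}\,XZ_{ij}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:psibound}
|\psi_{ij}(\Om)|\le\E_\nu|\Psi_{ij}|\lesssim\sqrt{Rs}\le\sqrt{R/s}\,XZ_{ij}.
\end{equation}
Hence, for a large enough constant $K_0$,
\[
|Y_{ij}|\le\tfrac13BZ_{ij}\quad\text{for all }i,j,
\qquad\text{where}\quad B=K_0\,h\sqrt{R/s}\;X .
\]
By \eqref{eq:Z} and \eqref{eq:X} with $\varphi=e^{Z_{ij}^2/9}$, every entry
satisfies $\E_\nu[B^2e^{Y_{ij}^2/B^2}]\lesssim h^2Rs$. Lemma~\ref{lem:soft}(iii)
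is deterministic, so it applies with this random $B$. Its linear term has
conditional mean zero, because $\pi$ is determined by the past. Therefore
\begin{equation}\label{eq:noise}
\E_\nu\Phi(D+Y,T)-V\lesssim\frac{h^2Rs}{T}
=\frac{2s^0\ell\,h^2}{\eta}\,R\lesssim h\theta R ,
\end{equation}
where the last step uses $h\log p\le\min(\eta,\eta^2)=\eta\theta$.

\subsection{The recursion}

At step $0$, inequality \eqref{eq:psibound} gives $\nrm{\psi(\Om^0)}\lesssim1$.
By Assumption~3, the ODE \eqref{eq:ode} has a unique global solution, and
$\nrm{\bOm'(t)}\le\nrm{\psi(\Om^0)}+L'\int_0^t\nrm{\bOm'(u)}\,du$. Gronwall's
lemma gives $\nrm{\bOm'(t)}\lesssim e^{L't}$. With $m=e^{(L'+1)\tau}$, it
follows that
\begin{equation}\label{eq:odebound}
\nrm{\bOm(t)}+\nrm{\bOm'(t)}\lesssim m\qquad(0\le t\le\tau).
\end{equation}

Now let $(\nu+1)h\le\tau$. By \eqref{eq:update} and \eqref{eq:ode},
\[
D^{\nu+1}=D+Y+\Gamma+J,\qquad
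J=\int_{\nu h}^{(\nu+1)h}\bigl(\psi(\Om)-\psi(\bOm(t))\bigr)\,dt .
\]
Using Assumption~3, \eqref{eq:odebound}, $\nrm D\le V$ and $h\lesssim\eta$, we
have
\[
\nrm J\lesssim h\,(\nrm D+hm)\lesssim h\,(V+\eta m),\qquad
\theta s\le\theta R\lesssim\theta\,(\nrm D+m)\le V+\eta m .
\]
Lemma~\ref{lem:soft}(ii) gives
\[
V^{\nu+1}-V\le\bigl(\Phi(D+Y,T)-V\bigr)+\nrm\Gamma+\nrm J+\ell\,|T^{\nu+1}-T| .
\]
By \eqref{eq:noise}, \eqref{eq:Gamma}, \eqref{eq:temp} and the two bounds above,
each of the four terms has conditional expectation $\lesssim h(V+\eta m)$. This
is \eqref{eq:onestep}. Iterating it from $V^0=\eta/2$ gives, for $\nu h\le\tau$,
\[
\E\nrm{D^\nu}\le\E V^\nu\le\frac\eta2\,e^{K\tau}(1+2K\tau m)
\le\frac\eta2\,e^{(3K+L'+1)\tau},
\]
which is \eqref{eq:sharp}.

Inequality \eqref{eq:original} is trivial for $\nu=0$. For $\nu\ge1$ we have
$h\le\tau$, and it follows from \eqref{eq:sharp} because
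\[
\frac{\eta}{2\log(p)\sqrt h}\le\frac1{2\sqrt{\log2}}+\frac{\sqrt\tau}2
\le1+\tau\le e^\tau .
\]
This proves Theorem~\ref{th:main}.\qed

\section{Computations for the linear network}\label{app:linear}

We prove Proposition~\ref{prop:linear}. All students receive the same update, so
$w_j^\nu=w_j^0+\sqrt d\,v^\nu$ for $j\le p$, where
\[
v^0=0,\qquad v^{\nu+1}=v^\nu+h\,(\zeta^\nu-z^\nu)\,x^\nu,
\qquad z^\nu=v^\nu\cdot x^\nu .
\]
Let $r^\nu=|v^\nu|^2$. Expanding the square gives
\begin{equation}\label{eq:r}
r^{\nu+1}-r^\nu=h\bigl((\zeta^\nu)^2-(z^\nu)^2\bigr)+\rho^\nu,\qquad
\rho^\nu=h^2(|x^\nu|^2-d)(\zeta^\nu-z^\nu)^2 .
\end{equation}
With $u=(1/p,\dots,1/p,-1)\in\R^N$, we have $r^\nu=u^\top\Om^\nu u$, and
\eqref{eq:psi} gives $u^\top\psi(\Om)u=1-u^\top\Om u$. Thus
$\bar r(t)=u^\top\bOm(t)u$ equals $1-e^{-t}$, and
\begin{equation}\label{eq:rclose}
|r^\nu-\bar r(\nu h)|\le4\nrm{D^\nu}.
\end{equation}

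\paragraph{Proof of (a) --}
Write $v=v^d$. For $j\le p$ we have $\Om^d_{jj}=1+2v_j+|v|^2$, while
$\bOm_{jj}(1)$ does not depend on $j$, by symmetry and uniqueness. Hence
$\nrm{D^d}\ge\max_jv_j-\min_jv_j$. The law of $v$ is rotation invariant. So, for
$G\sim\mathcal N(0,I_d)$,
\[
\E\nrm{D^d}\ge2\,\E|v|\;\frac{\E\max_jG_j}{\E|G|} .
\]
By \eqref{eq:rclose} and Theorem~\ref{th:main}, $\E|v|\to(1-e^{-1})^{1/2}$.
Since $\E|G|\le\sqrt d$ and $\E\max_jG_j\sim\sqrt{2\log d}$, the claim
follows.\qed

\paragraph{Proof of (b) --}
Write $z^\nu=\sqrt{r^\nu}\,\xi^\nu$, where $\xi^\nu$ is the component of $x^\nu$
along $v^\nu$, or along a fixed direction if $v^\nu=0$. Each $\xi^\nu$ is a
standard Gaussian independent of the past. Summing \eqref{eq:r} over $\nu<d$
gives
\[
h\sum_\nu\bigl((\zeta^\nu)^2-1\bigr)
=\Bigl[r^d-h\sum_\nu(1-r^\nu)\Bigr]
+h\sum_\nu r^\nu\bigl((\xi^\nu)^2-1\bigr)-\sum_\nu\rho^\nu .
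\]
By the hypothesis and \eqref{eq:rclose}, replacing $r^\nu$ with $\bar r(\nu h)$
in the first two terms costs $O(\sqrt h)$ in $L^1$. The first term then becomes
a Riemann sum error of size $O(h)$, and the second a centred sum of variance
$O(h)$. For the third, the independence of $\zeta^\nu$ and Cauchy--Schwarz in
$x^\nu$ give $\E|\rho^\nu|=O\bigl(h^2\sqrt d\,(1+\E r^\nu)\bigr)=O(h^{3/2})$.

It follows that $d^{-1/2}\sum_{\nu<d}U_\nu$ is bounded in $L^1$, where
$U_\nu=(\zeta^\nu)^2-1$. The Marcinkiewicz--Zygmund inequality
\cite[Section~10.3]{chow} states that
$\E(\sum U_\nu^2)^{1/2}\le C_0\,\E|\sum U_\nu|$ for independent, integrable,
centred variables, with $C_0$ an absolute constant. So
$\E(d^{-1}\sum_{\nu<d}U_\nu^2)^{1/2}$ is bounded. The strong law of large
numbers and Fatou's lemma now give $\E U_0^2<\infty$, that is,
$\E\zeta^4<\infty$.\qed

\end{document}
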